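# Nonsense Optimal Transformations: ACE Applied to Random Walks

Claude

*Autonomous unpublished manuscript*

Unrelated random walks often have a large sample correlation. We ask how good the fit becomes when a response and $p$ predictors, all random walks, are optimally transformed by the ACE algorithm. We show that the unexplained fraction of variance converges in distribution to a limit $e^{*2}$ that is almost surely positive. The limit is the same over a wide range of histogram smooths, and aperiodic integer-valued walks need no smoothing at all. Nearly perfect nonsense fits, however, are only polynomially rare: $P(e^{*2}\le\varepsilon)=\varepsilon^{\kappa+o(1)}$, where $\kappa=\arccos r/(\pi-\arccos r)$ and $r$ is the largest absolute correlation between a step of the response and a step of a predictor. For independent walks $\kappa=1$, whatever the number of predictors. If the response is left untransformed, the probability decreases faster than any power of $\varepsilon$.

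KEY WORDS: ACE; Maximal correlation; Spurious regression; Brownian local time.

## 1. INTRODUCTION

Regression of one wandering time series on another is a well-known source of false findings. Yule (1926) observed that the correlation between two independent random walks stays large however long they are observed. An analyst who may also transform each series has infinitely many more directions in which to search. It is natural to ask whether this freedom lets unrelated walks be fitted perfectly and, if not, how often they can be fitted almost perfectly.

Let $Y,X_1,\dots,X_p$ be random variables. Breiman and Friedman (1985) call mean-zero functions $\theta,\phi_1,\dots,\phi_p$ *optimal transformations* if they minimize

$$e^2=\frac{E[\theta(Y)-\sum_{j=1}^p\phi_j(X_j)]^2}{E\theta^2(Y)}.\tag{1.1}$$

For $p=1$ the minimum is $1-\rho^{*2}$, where $\rho^*$ is the maximal correlation. Their theory uses two assumptions:

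1. If mean-zero, square-integrable functions of the separate variables sum to zero almost surely, then each is zero.
2. The conditional expectation operator between any two of the variables is compact.

Under these assumptions optimal transformations exist. If the minimum is below one, their ACE algorithm converges to optimal transformations in mean square from any start not orthogonal to all optimal $\theta$ (their Theorems 5.2, 5.4, and 5.5).

Their sampling theory covers independent observations, controlled designs, and stationary ergodic series. In each case the empirical distribution has a fixed limit. For a random walk the rescaled empirical distribution has a random limit, the occupation measure of a Brownian path. All bivariate marginals of this measure are singular, so the usual density condition for compactness fails. We prove that both assumptions hold nonetheless, that the sample problem converges to the Brownian one, and that the chance of a nearly perfect fit is governed by a Brownian cone exponent.

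Section 2 describes these results, Section 3 draws some consequences, and Section 4 discusses the mechanism. The proofs are in Section 5 for Brownian motion and in the Appendix for finite data sets.

Earlier work concerns mainly the linear problem. Granger and Newbold (1974) studied it by simulation, Phillips (1986) derived the Brownian limits, and Ernst, Shepp, and Wyner (2017) found the variance of Yule's correlation. Its distribution is treated in "Exact Laws" (2026). Recently Xie and Zhu (2026) and Zhu and Xie (2026) obtained occupation-measure limits for rank and distance correlations. Maximal correlation differs from these in that it is not continuous under uniform convergence of the paths. Without smoothing, it equals one for every sample with no ties.

Closest in purpose are Hallman (1990) and Granger and Hallman (1991), who used ACE to look for nonlinear cointegration. Phillips (2009) analyzed spurious kernel regression with an untransformed response, and Karlsen, Myklebust, and Tjøstheim (2007) treated estimation when a true relation exists. Chang and Chen (2024) studied a different quantity, the maximal correlation between two whole paths regarded as random elements. We know of no earlier limit theory for (1.1) with random walk data.

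Among our tools, the Fourier treatment of local times goes back to Berman (1969). The second-moment argument is of the kind used for cone points (Evans 1985), and the chaining of local Poincaré inequalities is standard in analysis (e.g., Jerison 1986).

## 2. THE RESULTS

Let $S_n=(y_n,x_{n1},\dots,x_{np})$, $1\le n\le N$, be a random walk whose iid steps have mean zero and a finite nonsingular covariance matrix $\Sigma$. Number the coordinates $0,\dots,p$, with $0$ for the response.

Divide the range of each coordinate into intervals, called *cells*, which may depend on the data. Let $e_N^2$ be the minimum of (1.1) under the empirical distribution, over functions constant on cells. This is the problem that ACE solves when it uses histogram smooths. We require one of the following.

*Assumption 2.1.* The length of the shortest cell tends to infinity in probability, and that of the longest is $o_P(\sqrt N)$.

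*Assumption 2.2.* The steps lie in $\mathbb Z^{p+1}$, and their characteristic function has modulus one only on $2\pi\mathbb Z^{p+1}$. The cells are unions of intervals $[m-\frac12,m+\frac12)$, $m\in\mathbb Z$, and the longest has length $o_P(\sqrt N)$.

Let $W=(W_0,\dots,W_p)$ be Brownian motion with covariance $\Sigma$. Fix its path, and take $(Y,X_1,\dots,X_p)=W(T)$ with $T$ uniform on $[0,1]$. Denote the infimum of (1.1) by $e^{*2}$. The transformations may depend on the whole path, and $e^{*2}$ is a random variable. There are three results.

*Existence (Theorem 5.1).* Almost surely, both assumptions of Section 1 hold, optimal transformations exist, and $0<e^{*2}<1$.

*Convergence (Theorem A.1).* Under Assumption 2.1 or 2.2, $e_N^2\to e^{*2}$ in distribution.

*Nearly perfect fits (Theorem 5.2).* Put

$$r=\max_{1\le j\le p}\frac{|\Sigma_{0j}|}{\sqrt{\Sigma_{00}\Sigma_{jj}}},\qquad \kappa=\frac{\arccos r}{\pi-\arccos r}.\tag{2.1}$$

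Then

$$\lim_{\varepsilon\to0}\frac{\log P(e^{*2}\le\varepsilon)}{\log\varepsilon}=\kappa .\tag{2.2}$$

*Table 1. The Exponent in (2.2)*

| $r$ | $0$ | $1/2$ | $1/\sqrt2$ | $\sqrt3/2$ |
|---|---|---|---|---|
| $\kappa$ | $1$ | $1/2$ | $1/3$ | $1/5$ |

## 3. APPLICATIONS

As a first example, take two independent walks with steps uniform on $\{-1,0,1\}$, and cross-tabulate their values without grouping. The table has on the order of $N$ entries for $N$ observations. Its maximal correlation still converges in distribution, to a limit that is almost surely less than one. Aperiodicity is needed here. With steps $\pm1$ we have $(-1)^{y_n}=(-1)^{x_n}$, and the fit is perfect.

Next, suppose each series is seen only through an unknown strictly increasing distortion. Form cells containing between $M_N$ and $2M_N$ consecutive order statistics, where $M_N/\sqrt N\to\infty$ and $M_N/N\to0$. These cells satisfy Assumption 2.1 (see Section A.2), and $e_N^2$ is unaffected by the distortions. For independent walks its limiting law depends only on $p$.

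This provides a null theory for using the ACE fit as evidence of a long-run relation. Any rule that rejects when $e_N^2\le\varepsilon_N$, with $\varepsilon_N\to0$, has asymptotic level zero. Fixed cutoffs must be severe, since the lower $\alpha$-quantile of $e^{*2}$ is $\alpha^{1/\kappa+o(1)}$ as $\alpha\to0$.

Finally, consider two ways of restraining the method. Requiring all transformations to be monotone, as in Kimeldorf and Sampson (1978), does not change (2.2). The restriction can only increase $e^{*2}$, and our lower bound on the probability uses monotone functions. Leaving the response untransformed has a much stronger effect. Even with arbitrary predictor transformations, the tail is then lighter than every power (Corollary 5.1).

## 4. DISCUSSION

The exponent comes from an event that resembles a common structural break. The response and one predictor each stay below some level until about the same time, and above it afterward. The two indicator functions then nearly agree.

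Suppose the crossing takes time $\varepsilon$. Before and after it, the planar path must remain in a quadrant, and each requirement has probability of order $\varepsilon^{(1+\kappa)/2}$. There are about $1/\varepsilon$ possible crossing times, which gives $\varepsilon^\kappa$. Most of the work lies in showing that no other transformations, however irregular and however adapted to the path, give a smaller exponent.

Some questions remain. We do not determine whether the $o(1)$ in $\varepsilon^{\kappa+o(1)}$ can be removed from the upper bound, or whether the optimal transformations are almost surely unique up to sign. The convergence theorem covers iid steps and histogram smooths, and makes no claim about adaptive local linear smoothers.

## 5. OPTIMAL TRANSFORMATIONS OF BROWNIAN MOTION

### 5.1 Introduction

Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$, and $\|\cdot\|_2$ for the norm of $L_2(\mathbb R)$. Let $H_j\subset L_2[0,1]$ be the closed subspace of mean-zero functions of the form $F_j=f_j(W_j)$, and let $P_j$ be the projection onto it. Constants $c,C$ may change from line to line.

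We use four classical facts.

1. *Local times.* On a time interval $I$, $W_j$ has an occupation density $\ell_j(x;I)$, jointly continuous in $x$ and the endpoints of $I$. Its supremum has all moments (Barlow and Yor 1982). For fixed $I$ it is a.s. positive on the interior of $W_j(I)$ (Ray 1963).
2. *No points of increase or decrease.* Almost surely, for all $t$ and $s>0$, the ranges $W_j([t-s,t])$ and $W_j([t,t+s])$ share a nondegenerate interval (Dvoretzky, Erdős, and Kakutani 1961).
3. *Extreme times.* The maximum and minimum of each $W_j$ on $[0,1]$ are attained at unique interior times. These $2(p+1)$ times are distinct, because the convex hull of a planar Brownian path has no corners (Mörters and Peres 2010, sec. 10.4).
4. *Quadrants.* Let a planar Brownian motion with correlation $\varrho\in(-1,1)$ start at zero. For $T\ge a^2$, the probability that both coordinates stay above $-a$ until time $T$ lies between constant multiples of $(a^2/T)^{\pi/(2\alpha)}$, where $\alpha=\pi-\arccos\varrho$. This is the exit estimate for a wedge of angle $\alpha$ (Spitzer 1958; Bañuelos and Smits 1997).

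### 5.2 Existence of Optimal Transformations

*Theorem 5.1.* Almost surely, $P_iP_j$ is compact for $i\ne j$, and there is a random $c_1>0$ such that

$$\Big\|\sum_{j=0}^pF_j\Big\|^2\ge c_1\sum_{j=0}^p\|F_j\|^2,\qquad F_j\in H_j.\tag{5.1}$$

Optimal transformations exist, and $0<e^{*2}<1$.

The first step is to show that a rapidly oscillating function of one coordinate is nearly orthogonal to every function of another. Put $\langle u\rangle=(1+|u|^2)^{1/2}$ and

$$v_1=(\xi_1,\eta_1),\quad v_2=-(\xi_2,\eta_1),\quad v_3=(\xi_2,\eta_2),\quad v_4=-(\xi_1,\eta_2).$$

*Lemma 5.1.* For every permutation $(a,b,c,d)$ of $(1,2,3,4)$ and every $R\ge0$,

$$\int_{|\xi_1|,|\xi_2|>R}\langle v_a\rangle^{-2}\langle v_a+v_b\rangle^{-2}\langle v_d\rangle^{-2}\,d\xi\,d\eta\le \frac C{1+R}.$$

The same holds, with the same constant, if the variables lie on a circle of any length and $|\cdot|$ is the distance to zero.

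*Proof.* By symmetry take $a=1$. If $b=2$, integrating out $\eta_1,\eta_2$ leaves at most $C\langle\xi_1\rangle^{-1}\langle\xi_i\rangle^{-1}\langle\xi_1-\xi_2\rangle^{-2}$, with $i=1$ or $2$. If $b=4$, integrating out $\xi_1,\xi_2$ leaves at most

$$C(1+R+|\eta_1|)^{-1}(1+R+|\eta_i|)^{-1}\langle\eta_1-\eta_2\rangle^{-2}.$$

In both cases apply $2xy\le x^2+y^2$ to the first two factors and integrate.

If $b=3$, one of $\xi_2,\eta_2$ occurs only in the middle factor, whose integral over that variable is at most $\pi$. What remains is at most $C\int_{|\xi_1|>R}\langle\xi_1\rangle^{-2}d\xi_1$ when $d=4$, and at most $C\int(1+R+|\eta_1|)^{-2}d\eta_1$ when $d=2$. These steps are equally valid on a circle. ∎

For $i\neq j$ define

$$Z_R=\sup\big\{|(f(W_i),g(W_j))|:\ \|f\|_2,\|g\|_2\le1,\ \hat f=0\text{ a.e. on }[-R,R]\big\}.\tag{5.2}$$

*Proposition 5.1.* $EZ_R^4\le C/(1+R)$. Hence $Z_R\downarrow0$ a.s.

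*Proof.* Since local times are bounded, the bilinear form in (5.2) is continuous on $L_2(\mathbb R)\times L_2(\mathbb R)$. By monotone convergence it suffices to restrict $\hat f,\hat g$ to a bounded interval and obtain a bound free of that interval.

In terms of $\hat f,\hat g$, the form is a constant times the form with kernel

$$k(\xi,\eta)=\int_0^1\exp\{\mathrm i\xi W_i(t)+\mathrm i\eta W_j(t)\}\,dt,\qquad|\xi|>R.$$

The corresponding operator $K$ satisfies

$$\|K\|^4\le\operatorname{tr}(KK^*)^2=\int\prod_{m=1}^4k(v_m)\,d\xi\,d\eta.$$

Write the product as an integral over four times, and consider the ordering $t_a\le t_b\le t_c\le t_d$. Since $\sum v_m=0$, the increments of $(W_i,W_j)$ over the three gaps have coefficients $-v_a$, $-(v_a+v_b)$, and $v_d$. A gap of length $s$ with coefficient $u$ contributes a factor of at most $e^{-cs|u|^2}$ to the expectation, and

$$\int_0^1e^{-cs|u|^2}ds\le C\langle u\rangle^{-2}.\tag{5.3}$$

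Lemma 5.1 completes the proof. ∎

The norm of $H_j$ is weighted by a local time that vanishes at the ends of the range. We deal with this in a form that also serves for finite samples.

*Definition 5.1.* Fix a path $W$ having properties 1–3, with positivity of local times on all rational intervals. Consider paths $w^n\to W$ uniformly and, for each $j$, partitions of $\mathbb R$ into intervals (cells) whose greatest length tends to zero. Let $\mathcal F_j^n$ consist of the functions in $L_2(\mathbb R)$ that are constant on cells. These data form an *approximation* if the following hold.

(L) For each $j$ and each rational interval $I$, uniformly over $f\in\mathcal F_j^n$ with $\|f\|_2\le1$,
$$\int_If(w_j^n)^2\,dt-\int f(x)^2\ell_j(x;I)\,dx\to0.$$

(O) Let $i\ne j$, and let $f_n\in\mathcal F_i^n$ and $g_n\in\mathcal F_j^n$ be bounded in $L_2(\mathbb R)$ and supported in a fixed bounded set. If $f_n\to0$ weakly, then $(f_n(w_i^n),g_n(w_j^n))\to0$.

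Let $H_j^n$ be the space of mean-zero functions $f(w_j^n)$ with $f$ constant on cells, and let $P_j^n$ be the projection onto it.

Taking $w^n=W$, with single points as cells, gives a.s. an approximation, which we call *trivial*. Indeed (L) is an identity. In (O), $\hat f_n\to0$ pointwise and boundedly. Thus the part of $f_n$ with frequencies in $[-R,R]$ tends to zero in $L_2(\mathbb R)$, and the rest contributes $O(Z_R)$.

*Proposition 5.2.* For $i\neq j$, $P_iP_j$ is a.s. compact, and $\|P_i^nP_j^n-P_iP_j\|\to0$ for every approximation.

*Proof.* Let $J$ be a compact interval in the interior of the range of $W_j$. For $F_n=f_n(w_j^n)\in H_j^n$, let $f_n^\circ$ equal $f_n$ on the cells that meet $J$ and zero elsewhere. Put $F_n^\circ=f_n^\circ(w_j^n)$. By (L) and positivity of local time, for large $n$,

$$\|f_n^\circ\|_2\le C_J\|F_n\|.\tag{5.4}$$

Suppose $F_n\to F$ weakly. The indicator that $w_j^n(t)$ lies in a cell meeting $J$ tends a.e. to $1\{W_j(t)\in J\}$. So $F_n^\circ\to F\,1\{W_j\in J\}$ weakly. Let $f$ be a weak limit of a subsequence of $f_n^\circ$. Polarizing (L) gives $\int_IF_n^\circ\to\int_If(W_j)$ along this subsequence, for all rational $I$. Hence

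$$F\,1\{W_j\in J\}=f(W_j).\tag{5.5}$$

Letting $J$ increase shows that $F\in H_j$. Conversely, continuous functions of $W_j$ are dense in $H_j$ and are strong limits of elements of $H_j^n$. These two facts imply that $P_j^n\to P_j$ strongly. Note also from (5.5) that if $F=0$, then $f_n^\circ\to0$ weakly.

Now let $F_n\in H_i^n$ and $G_n\in H_j^n$ be bounded, with $F_n\to0$ weakly. We claim that

$$(F_n,G_n)\to0.\tag{5.6}$$

Fix $\epsilon>0$. Let $E_i$ be a union of two short rational intervals around the extreme times of $W_i$. By fact 3, $W_j$ is in the interior of its range at these times. Moreover, $\sup_x\ell_j(x;E_i)\to0$ as $E_i$ shrinks. Thus (L) and (5.4) allow us to choose $E_i$ so that $\|G_n1_{E_i}\|\le\epsilon\|G_n\|$ for large $n$. Choose $E_j$ in the same way, so that $\|F_n1_{E_j}\|\le\epsilon\|F_n\|$.

Take the intervals $J$ for the two coordinates so large that, eventually, $F_n-F_n^\circ$ vanishes off $E_i$ and $G_n-G_n^\circ$ vanishes off $E_j$. Then

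$$|(F_n,G_n)-(F_n^\circ,G_n^\circ)|\le2\epsilon\|F_n\|\|G_n\|.$$

By (O), $(F_n^\circ,G_n^\circ)\to0$. This proves (5.6). For the trivial approximation, (5.6) says that $P_jP_i$ is compact.

Finally, let $x_n\to x$ and $y_n\to y$ weakly. Applying (5.6) to $F_n=P_i^n(x_n-x)$ gives $(P_i^nx_n,P_j^ny_n)\to(P_ix,P_jy)$. The same limit holds for $(P_ix_n,P_jy_n)$. The argument applies along any subsequence, so norm convergence follows. ∎

It remains to exclude exact additive relations. The difficulty is that a relation may depend on the path. Compactness confines the candidates to a finite-dimensional space, to which the next lemma applies.

*Lemma 5.2.* Let $V$ be a nondegenerate Brownian bridge on an interval $I$ plus a fixed continuous function. Let $a:\mathbb R\to\mathbb R^k$ and $b:I\to\mathbb R^k$ be fixed Borel functions. Almost surely, for every $z\in\mathbb R^k$ such that

$$z\cdot a(V_t)=z\cdot b(t)\quad\text{for a.e. }t\in I,\tag{5.7}$$

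the function $z\cdot b$ agrees a.e. with a step function having finitely many steps.

*Proof.* Let $\mathcal L$ be the smallest subspace that contains $a(V_t)-b(t)$ for a.e. $t$. The solutions of (5.7) form $\mathcal L^\perp$. Draw uniform times $t_1,t_2,\dots$ independently of each other and of $V$. Let $\mathcal L_n$ be the span of $a(V_{t_m})-b(t_m)$, $m\le n$. Almost surely $\mathcal L_n=\mathcal L$ for some $n$.

Condition on $t_1,\dots,t_n$ and the values of $V$ there. Then $\mathcal L_n^\perp$ has a nonrandom basis. It therefore suffices to show the following: if, for a fixed $z$, the event $E$ in (5.7) has positive conditional probability, then $z\cdot b$ is a.e. constant on each interval cut out by the $t_m$.

By Fubini's theorem there is a set $\mathcal T$ of times, of full measure, at each of which the equality in (5.7) holds a.s. on $E$. Fix a level $y$ and let $A=\{x:z\cdot a(x)>y\}$. On a compact set of times avoiding the $t_m$ and the ends of $I$, the variables $V_t$ have uniformly bounded densities. Approximating $1_A$ locally in $L_1$ by continuous functions gives, uniformly on this set,

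$$P\big(1_A(V_t)\ne1_A(V_{t'})\big)\to0\quad\text{as }t-t'\to0.$$

If $t,t'\in\mathcal T$ and $z\cdot b(t)>y\ge z\cdot b(t')$, this probability is at least $P(E)$. Hence $1\{z\cdot b>y\}$ is constant on $\mathcal T$ within each interval. Since $y$ is arbitrary, so is $z\cdot b$. ∎

*Proposition 5.3.* Almost surely, if $F_j\in H_j$ and $\sum_jF_j=0$, then every $F_j=0$.

*Proof.* By symmetry it suffices to treat $F_0$. Fix rationals $0<s<s'<1$ and put $O=[0,s]\cup[s',1]$. Consider the tuples $(f_0,\dots,f_p)$, with $f_j\in L_2(\ell_j(x;O)dx)$, such that $\sum f_j(W_j)=0$ a.e. on $O$. On each of the two intervals, the relations form, up to constants, the kernel of the identity plus a compact operator (Proposition 5.2). So the tuples form a finite-dimensional space, determined by the path on $O$.

Condition on $W_0$ on $O$ and on the entire paths of $W_1,\dots,W_p$. Choose a Borel basis of this space, and collect its $j$th components into a function $a_j:\mathbb R\to\mathbb R^k$. Since $\Sigma$ is nonsingular, $W_0$ on $[s,s']$ is now a process of the kind in Lemma 5.2. Apply the lemma with $a=a_0$ and $b=-\sum_{j\ge1}a_j(W_j)$.

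Say that $[s,s']$ is *covered* if $\ell_j(\cdot\,;O)>0$ on $W_j([s,s'])$ for all $j$. In that case any relation on $[0,1]$ has $f_j=z\cdot a_j$ a.e. on $W_j([s,s'])$, for some $z$ and all $j$. So (5.7) holds. We conclude that a.s., for all relations at once, $F_0$ is a step function on every covered rational interval.

By fact 1, each $t\in(0,1)$ other than the extreme times is interior to a covered rational interval. Suppose that $F_0$ is constant just to the left of some $t$ and constant just to the right. By facts 1 and 2, $f_0$ takes both values a.e. on a common interval, so the values agree. Thus $F_0$ is locally constant off a finite set, and it has no jump on that set. Having mean zero, it vanishes. ∎

We can now prove Theorem 5.1. Let $\Gamma$ be the operator on $L_2[0,1]^{p+1}$ with identity blocks on the diagonal and blocks $P_iP_j$ off it. On $\bigoplus H_j$ its quadratic form is $\|\sum F_j\|^2$, and on the orthogonal complement it is the identity. It is non-negative, injective, and of the form identity plus compact. Hence it is bounded below, which gives (5.1) and $e^{*2}\ge c_1$.

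Let $\Gamma_X$ be the part of $\Gamma$ with indexes $1,\dots,p$. For $\theta\in H_0$, the best additive predictor has components $\phi_i=\sum_j(\Gamma_X^{-1})_{ij}P_jP_0\theta$. Therefore

$$e^{*2}=1-\|U\|,\qquad U=\sum_{i,j\ge1}P_0P_i(\Gamma_X^{-1})_{ij}P_jP_0.\tag{5.8}$$

The operator $U$ is compact and non-negative, and its leading eigenfunctions are optimal. Given $W_1$, the time covariance of $W_0$ and $W_1$ is a nondegenerate normal variable. So $U\neq0$ a.s. ∎

### 5.3 The Probability of a Nearly Perfect Fit

*Theorem 5.2.* For every $\gamma<\kappa$ there are positive constants such that

$$c\,\varepsilon^{\kappa}\le P(e^{*2}\le\varepsilon)\le C_\gamma\,\varepsilon^\gamma,\qquad0<\varepsilon\le1.$$

Put $\nu=1+\kappa=\pi/(\pi-\arccos r)$, so that $1<\nu\le2$.

*Proof of the Lower Bound.* After relabeling and a change of sign, $V=(W_0,W_1)$ has correlation $r$. Take $\varepsilon$ small, put $t_i=i\varepsilon$, and consider the $i$ with $[t_i,t_{i+1}]\subset[1/3,2/3]$. Let $G_i$ be the event that, in both coordinates,

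$$\begin{aligned}V(t)&<V(t_i)+\sqrt\varepsilon&&\text{for }0\le t\le t_i,\\ V(t_{i+1})&>V(t_i)+2\sqrt\varepsilon,\\ V(t)&>V(t_{i+1})-\sqrt\varepsilon&&\text{for }t_{i+1}\le t\le1.\end{aligned}$$

On $G_i$ the indicators of $W_j>W_j(t_i)+\sqrt\varepsilon$, $j=0,1$, are both zero before $t_i$ and both one after $t_{i+1}$. Each has variance at least $2/9$, so $e^{*2}\le9\varepsilon/2$.

By independence of increments and fact 4, $c\varepsilon^\nu\le P(G_i)\le C\varepsilon^\nu$. For $i<i'$, use the quadrant constraints on $[0,t_i]$, on $[t_{i'+1},1]$, and on the two halves of $[t_{i+1},t_{i'}]$. This gives

$$P(G_i\cap G_{i'})\le C\varepsilon^\nu(i'-i)^{-\nu}.$$

Since $\nu>1$, the first two moments of $\sum_i1_{G_i}$ are both of order $\varepsilon^{\nu-1}$. The Cauchy–Schwarz inequality gives $P(\bigcup G_i)\ge c\varepsilon^\kappa$. ∎

For the upper bound we find intervals on which a good fit is impossible, and then join them. Call an interval $I$ *rigid* if, for all $F_j=f_j(W_j)\in L_2(I)$,

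$$\int_I(F_0-m_I)^2\,dt\le K\mathcal E_I,\qquad\mathcal E_I=\int_I\Big(\sum_{j=0}^pF_j\Big)^2dt.\tag{5.9}$$

Here $m_I$ is the mean of $F_0$ over $I$, and $K$ is a constant to be chosen.

Fix $0<\beta<\kappa/5$. Let $M$ be a large integer, and put $L=M^\beta$ and $h_k=M^{-k}$. For $u\in[0,1]$ and $k\ge1$, define

$$I_k(u)=[u-h_k,u+h_k]\cap[0,1].$$

By time reversal it is enough to study $u\le1/2$. The *center* of $I_k$ is $I_{k+1}$, and its *flanks* are defined as follows.

- If $h_k\le u$, there are $b_k=2$ flanks, $[u-h_k,u-h_{k+1}]$ and $[u+h_{k+1},u+h_k]$.
- If $u\le h_{k+1}$, there is only the right one, and $b_k=1$.
- At most one $k$ falls under neither case, and for it we put $b_k=0$.

When $b_k\ge1$, $I_k$ is the union of its center and flanks.

At scale $k$, measure time in units of $h_{k+1}$ and space in units of $\sqrt{h_{k+1}}$. On each flank, run the path outward from the inner end and subtract its initial value. This gives a Brownian motion $B$ of duration $M-1$. For $\delta\in(0,1)$, say that coordinate $j$ *shields* if, on at least one flank, the local time of $B_j$ is at least $\delta$ throughout $[-2L,2L]$. Scale $k$ *succeeds* if $b_k\ge1$ and the following hold:

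(i) On each flank, (5.1) holds with $c_1=\delta$.

(ii) On each flank, every $B_j$ has local time at least $\delta$ on $[-\delta,\delta]$.

(iii) Either coordinate $0$ shields, or all of the coordinates $1,\dots,p$ shield.

Call the center *tame* if every $W_j$ has oscillation and maximal local time at most $L$ on it, in the same units.

*Proposition 5.4.* There is a $K=K(M,L,\delta,p)$ such that $I_k$ is rigid whenever scale $k$ succeeds and its center is tame.

*Proof.* Write $\mathcal E=\mathcal E_{I_k}$. Suppose that $j$ shields on a flank, and let $m$ be the mean of $F_j$ there. Let $D$ be the interval of radius $2L$ around the value of $W_j$ at the inner end of that flank. By (i),

$$\int_D(f_j-m)^2dx\le\mathcal E/\delta^2.$$

Since the center is tame, $W_j$ stays in $D$ on it. The integral of $(F_j-m)^2$ over the center is therefore at most $L\mathcal E/\delta^2$.

If there is a second flank, let $m'$ be the mean of $F_j$ there. The interval $D'$ of radius $\delta$ around the value of $W_j$ at its inner end lies in $D$. By (i) and (ii), $\int_{D'}(f_j-m')^2dx\le\mathcal E/\delta^2$. Thus $(m-m')^2\le2\mathcal E/\delta^3$.

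It follows that $\int_{I_k}(F_j-m)^2\le C\mathcal E$ for every shielding $j$. If $j=0$ shields, this gives (5.9). Otherwise all $j\ge1$ shield, and (5.9) follows from $F_0=\sum_{j\ge0}F_j-\sum_{j\ge1}F_j$. ∎

Let $\mathcal B_n$ be the set of $u\in h_{n+1}\mathbb Z\cap[0,1]$ for which none of $I_1(u),\dots,I_n(u)$ is rigid. In particular $\mathcal B_0=h_1\mathbb Z\cap[0,1]$.

*Proposition 5.5.* The constants $M$ and $\delta$ can be chosen so that

$$E|\mathcal B_n|\le C(n+1)h_n^{\kappa-5\beta},\qquad n\ge0.$$

*Proof.* Fix $u\le1/2$ and $n\ge1$. Let $A_k$ be the event that scale $k$ does not succeed. As $\delta\to0$, the probabilities of (i) and (ii) tend to one, by Theorem 5.1 and fact 1.

Suppose that (iii) fails for all $\delta$. By fact 1, there is then a $j\ge1$ such that, on every flank, $(B_0,B_j)$ stays in one of the four quadrants $\{\pm x\ge-2L,\ \pm y\ge-2L\}$. The flanks are independent. By fact 4, for each large $M$ we can therefore choose $\delta$ so that

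$$P(A_k)\le q^{b_k},\qquad q=C_0(L^2/M)^{\nu/2}<1.\tag{5.10}$$

Here $C_0\ge1$ does not depend on $M$. Note that $q^{-b_k}\le M^2$.

To control the centers, extend $W$ to the whole line. For $2\le i\le n$, let $\omega_i$ be $h_i^{-1/2}$ times the sum of the oscillations and maximal local times of all the $W_j$ on the two intervals $h_{i+1}\le|t-u|\le h_i$. Define $\omega_{n+1}$ in the same way from the interval $|t-u|\le h_{n+1}$. Each moment of $\omega_i$ is bounded uniformly in $i$ and $M$.

The center of $I_k$ is tame if $\sum_{m\ge0}M^{-m/2}\omega_{k+1+m}\le L$. For $M\ge16$, this holds unless $\omega_{k+1+m}>LM^{m/4}/2$ for some $m$. So at most $\sum_iN_i$ of the first $n$ centers fail to be tame, where

$$N_i=\#\{m\ge0:\omega_i>LM^{m/4}/2\}.$$

If $u\in\mathcal B_n$, then by Proposition 5.4 each $k\le n$ has either $A_k$ or a center that is not tame. With the conventions $N_1=0$ and $b_{n+1}=0$,

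$$1\{u\in\mathcal B_n\}\prod_{k=1}^nq^{-b_k}\le\prod_{k=1}^{n+1}q^{-b_k1_{A_k}}M^{2N_k}.$$

The factors on the right depend on increments over disjoint time sets, so they are independent. By (5.10), each has expectation at most

$$2+\sum_{m\ge0}M^{2m+4}\,P(\omega_k>M^{\beta+m/4}/2).$$

Markov's inequality with a sufficiently high moment makes this at most $3$ for large $M$. Enlarge $M$ so that $3q^b\le M^{5\beta-b\nu/2}$ for $b=0,1,2$.

Put $s=\max(u,h_n)$. At most $\log_M(1/s)$ of the indexes $k\le n$ have $h_k>u$. Hence $\sum_{k\le n}b_k\ge2n-\log_M(1/s)-1$, and

$$P(u\in\mathcal B_n)\le Ch_n^{\nu-5\beta}s^{-\nu/2}.$$

Since $\nu\le2$, the sum of $s^{-\nu/2}$ over the grid is at most $Cn/h_n$. This proves the proposition. ∎

*Proof of the Upper Bound.* By Proposition 5.5, $\mathcal B_n$ is a.s. empty for all large $n$. For $t\in[0,1]$, let $u_n(t)$ be a nearest point of $h_{n+1}\mathbb Z\cap[0,1]$, and take the first $n\ge1$ with $u_n(t)\notin\mathcal B_n$. The point $u_n(t)$ is within $h_n$ of $\mathcal B_{n-1}$. So at most $(2M+1)|\mathcal B_{n-1}|$ points arise at stage $n$.

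For each such point $u$, choose a rigid interval $I_k(u)$ with $k\le n$. The *cores* $[u-h_k/2,u+h_k/2]\cap[0,1]$ of the chosen intervals cover $[0,1]$. Pass to a minimal subfamily with this property, and order it from left to right. Consecutive cores meet, and no point lies in three cores. It follows that:

- Consecutive intervals overlap in length at least $h_k/2$, where $k$ is the finer of their two scales.
- No point lies in more than 12 intervals of any one scale.

Let $Q_k$ be the number of intervals of scale $k$ in the subfamily, and put $\mathcal E=\mathcal E_{[0,1]}$. For consecutive intervals $I,I'$ with finer scale $k$, (5.9) gives

$$|m_I-m_{I'}|\le Ch_k^{-1/2}(\mathcal E_I+\mathcal E_{I'})^{1/2}.$$

There are at most $2Q_k$ such pairs, and their values of $\mathcal E_I+\mathcal E_{I'}$ sum to at most $24k\mathcal E$. Two applications of the Cauchy–Schwarz inequality give

$$\max_{I,I'}|m_I-m_{I'}|^2\le C\mathcal E\Big(\sum_k\sqrt{kQ_k/h_k}\Big)^2\le C\mathcal E\sum_kk^3Q_k/h_k.$$

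Also $\sum_I\int_I(F_0-m_I)^2\le K\mathcal E\sum_kQ_k$. Together these bound the variance of $F_0$ for all choices of the $F_j$, so

$$\frac1{e^{*2}}\le C\sum_{k\ge1}\frac{k^3Q_k}{h_k}\le C\sum_{n\ge1}\frac{n^3|\mathcal B_{n-1}|}{h_n},$$

with $C$ nonrandom.

Let $0<\gamma<\kappa-5\beta$. Then $\gamma<1$, so $x^\gamma$ is subadditive and $|\mathcal B_n|^\gamma\le|\mathcal B_n|$. Therefore

$$E(e^{*2})^{-\gamma}\le C\sum_nn^3h_n^{-\gamma}E|\mathcal B_{n-1}|<\infty.$$

Since $\beta$ is arbitrary, Markov's inequality completes the proof. ∎

*Corollary 5.1.* Let $e_+^2$ be the minimum of (1.1) for the Brownian path when $\theta$ is required to be linear. Then $P(e_+^2\le\varepsilon)=O(\varepsilon^a)$ for every $a>0$.

*Proof.* Let $v$ be the time variance of $W_0$, and let $D=ve_+^2$ be the residual sum of squares. We have $D\ge ve^{*2}$, and $v$ is at least the square of a nondegenerate normal variable. Theorem 5.2 therefore gives $P(D\le\varepsilon)\le C\varepsilon^\tau$ for some $\tau>0$.

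Fitting separately on $m$ equal subintervals can only reduce $D$. The $m$ resulting residual sums are independent copies of $D/m^2$. Hence $P(D\le\varepsilon)\le(Cm^{2\tau}\varepsilon^\tau)^m$ for every $m$. So $1/D$ has all moments, as does $v$, and therefore so does $1/e_+^2=v/D$. ∎

## APPENDIX: RANDOM WALKS OF FINITE LENGTH

### A.1 Introduction

Put $W^N(t)=S_{\lceil Nt\rceil}/\sqrt N$. Extend the partitions beyond the observed ranges, respecting the assumption in force, and rescale them by $\sqrt N$. Define $P_j^N$ from $W^N$ as in Definition 5.1. Let $P_X^N$ be the projection onto $H_1^N+\dots+H_p^N$ and put $U_N=P_0^NP_X^NP_0^N$. Then $e_N^2=1-\|U_N\|$.

*Theorem A.1.* Under Assumption 2.1 or 2.2, $(W^N,U_N)\to(W,U)$ in distribution, with the operator norm on the second component. In particular, $e_N^2\to e^{*2}$ in distribution.

Moreover, every subsequence has a further subsequence that can be realized on one probability space so that the convergence is almost sure. Along it, the $L_2[0,1]$ distance from any sample optimal transformations to the set of Brownian optimal transformations tends to zero, where $\|\theta\|=1$ in both.

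We verify conditions (L) and (O). Let $\psi$ be the characteristic function of a step. Under Assumption 2.1, choose $a\in(0,1]$ such that $|\psi(u)|\le e^{-c|u|^2}$ when all coordinates of $u$ lie in $[-4a,4a]$. Under Assumption 2.2, take $a=\pi$. The same bound then holds for all $u$, with $|u|$ the distance to $2\pi\mathbb Z^{p+1}$.

Let $D_N=[-a\sqrt N,a\sqrt N]$, regarded as a circle in the second case. If each coordinate of $u$ is a sum of at most four elements of $D_N$, then

$$\frac1N\sum_{g=0}^N|\psi(u/\sqrt N)|^g\le C\langle u\rangle^{-2}.\tag{A.1}$$

Define $Z_R^N$ by (5.2), with $W^N$ in place of $W$ and with $\hat f,\hat g$ supported in $D_N$. The proof of Proposition 5.1, with (A.1) replacing (5.3), gives

$$E(Z_R^N)^4\le C/(1+R)\quad\text{uniformly in }N.\tag{A.2}$$

### A.2 Local Times

Under Assumption 2.1, fix an even Schwartz probability density $\chi$ that is positive on $[-1,1]$ and has $\hat\chi$ supported in $[-a,a]$. Put $\chi_N(x)=\sqrt N\chi(\sqrt Nx)$. Under Assumption 2.2, put $\hat\chi\equiv1$. Define

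$$\ell_j^N(x;I)=\frac1{2\pi}\int_{D_N}\hat\chi(\xi/\sqrt N)\int_Ie^{\mathrm i\xi(W_j^N(t)-x)}\,dt\,d\xi .$$

In the first case this is the occupation measure convolved with $\chi_N$. In the second, its value at a lattice point $x$ is $\sqrt N$ times the time spent at $x$ during $I$.

*Lemma A.1.* The functions $\ell_j^N(\cdot\,;I)$ are tight for locally uniform convergence.

*Proof.* Expand $E|\ell_j^N(x;I)-\ell_j^N(y;I)|^4$ and order the four times. Put $u_m=\xi_m+\dots+\xi_4$ and $u_5=0$. By (A.1), the time sums contribute at most $C\prod_m\langle u_m\rangle^{-2}$. Also

$$|e^{-\mathrm i\xi_mx}-e^{-\mathrm i\xi_my}|\le C\big(|x-y|\langle u_m\rangle\langle u_{m+1}\rangle\big)^{1/3}.$$

The moment is thus at most $C|x-y|^{4/3}\big(\int\langle u\rangle^{-4/3}du\big)^4$. Similarly, $E|\ell_j^N(0;I)|^4\le C$. Kolmogorov's criterion applies. ∎

By Donsker's theorem, (A.2), and Skorokhod's representation, any subsequence has a further subsequence that can be realized so that the following hold a.s.:

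- $W^N\to W$ uniformly.
- Each $\ell_j^N(\cdot\,;I)$ with $I$ rational converges locally uniformly.
- For each pair of coordinates and each integer $R\ge0$, $Z_R^N$ has a finite limit $Z_R^\infty$.
- The conditions on cell lengths hold as ordinary limits.

Integrating against continuous test functions identifies the limit of $\ell_j^N$ as $\ell_j$. (In the lattice case, use Riemann sums over lattice points.) By (A.2) and Fatou's lemma, $Z_R^\infty\downarrow0$ a.s. From here on we fix a realization, and constants may depend on it.

The construction with $\chi$ is available for every step distribution and does not involve the cells. Since the paths are bounded and $\chi$ decreases rapidly, it gives $\ell_j^N\to\ell_j$ uniformly on $\mathbb R$. Since $\chi$ is positive on $[-1,1]$,

$$\text{the time spent by }W_j^N\text{ in any interval of length }s/\sqrt N\text{ is at most }C(1+s)/\sqrt N.\tag{A.3}$$

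This justifies the equal-count cells of Section 3. By (A.3), their unscaled lengths are at least $cM_N/\sqrt N-1$. Their rescaled lengths tend uniformly to zero, since every subinterval of the range of $W_j$ has positive occupation time.

### A.3 Convergence of the Optimal Transformations

*Proposition A.1.* Along the subsequence above, the paths $W^N$ and their cells form an approximation.

*Proof.* Under Assumption 2.2, (L) follows directly from the uniform convergence of the local times at lattice points. For $f\in\mathcal F_j^N$, let $\tilde f$ be the function with spectrum in $D_N$ that agrees with $f$ on the lattice. On $D_N$, its Fourier transform is $\hat f(\xi)\,\zeta/\sin\zeta$, with $\zeta=\xi/(2\sqrt N)$. This has modulus at most $\frac\pi2|\hat f(\xi)|$.

Under Assumption 2.1, let $m_N/\sqrt N$ be the least rescaled cell length, so that $m_N\to\infty$. Let $f$ take the value $f_B$ on the cell $B$. The set of $x$ for which exactly one of $x$ and $x+z/\sqrt N$ lies in $B$ consists of two intervals of length at most $|z|/\sqrt N$. By (A.3),

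$$\int\big\|f(W_j^N)-f(W_j^N+z/\sqrt N)\big\|^2\chi(z)\,dz\le\frac C{\sqrt N}\sum_Bf_B^2\le\frac C{m_N}\|f\|_2^2.\tag{A.4}$$

On the other hand,

$$\int\!\!\int_If(W_j^N+z/\sqrt N)^2\,dt\,\chi(z)\,dz=\int f(x)^2\ell_j^N(x;I)\,dx.$$

Together these give (L). Put $\tilde f=f*\chi_N$. By (A.4) and Jensen's inequality, $\|f(W_j^N)-\tilde f(W_j^N)\|=o(1)\|f\|_2$.

In both cases, then, we may replace $f_N,g_N$ in (O) by $\tilde f_N,\tilde g_N$. These are bounded in $L_2(\mathbb R)$ and have spectrum in $D_N$. The Fourier transform of $\tilde f_N$ tends to zero pointwise and boundedly. Splitting $\tilde f_N$ at frequency $R$ gives

$$|(\tilde f_N(W_i^N),\tilde g_N(W_j^N))|\le o(1)Z_0^N+CZ_R^N.$$

Letting $N\to\infty$ and then $R\to\infty$ proves (O). ∎

To finish the proof of Theorem A.1, let $\Gamma^N$ be the sample version of $\Gamma$. Propositions A.1 and 5.2 give $\|\Gamma^N-\Gamma\|\to0$. By Theorem 5.1, $\Gamma_X^N$ is invertible for large $N$, and its inverse converges in norm. Formula (5.8) then gives $\|U_N-U\|\to0$. Since the original subsequence was arbitrary, convergence in distribution follows.

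If $\theta_N$ is a unit leading eigenfunction of $U_N$, then $U\theta_N-\|U\|\theta_N\to0$. Since $U$ is compact and nonzero, the distance from $\theta_N$ to the unit sphere of its leading eigenspace tends to zero. The predictor transformations follow, because the operators $\sum_j((\Gamma_X^N)^{-1})_{ij}P_j^NP_0^N$ that produce them from $\theta_N$ converge in norm. ∎
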